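\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\begin{frontmatter}
\title{Order-Optimal Byzantine-Robust Decentralized Stochastic Optimization\\ over Arbitrarily Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study strongly convex stochastic optimization over a time-varying network that contains an unknown number of Byzantine agents. Peng, Li and Ling proved that a total variation (TV) penalized method reaches a neighborhood of the optimum if the edges of positive frequency connect the regular agents. Their neighborhood grows with the dimension, the network size and the inverse frequencies, and does not vanish in the absence of attackers. We remove these dependences, and also the frequency assumption. Suppose only that the regular edges appearing infinitely often form a graph of edge expansion at least $h>0$. We give a method under which every regular agent almost surely has asymptotic error at most $\min\{2.1,100b/h\}G/\mu$. Here $\mu$ is the strong convexity constant, $G$ bounds the local gradients at the optimum, and $b$ is the largest number of Byzantine agents that one regular agent ever meets. The method does not know $b$, and is exact when $b=0$. The schedule may be adversarial, with unbounded gaps and with edges that disappear forever. We prove that this error is optimal up to an absolute constant, even if all attackers leave the network in finite time.
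\end{abstract}

\begin{keyword}
Decentralized stochastic optimization, Byzantine attacks, time-varying networks, edge expansion, lower bounds
\end{keyword}
\end{frontmatter}

\section{Introduction}
\label{sec:1}

In decentralized stochastic optimization, agents with private data learn a common model by exchanging messages with their neighbors. In mobile systems the neighbors change over time. An agent that has not seen a neighbor for a long while cannot tell whether it will return. Some agents may also be Byzantine \cite{LSP} and send arbitrary messages. The two difficulties interact: an agent that waits for a silent neighbor may wait forever, while an agent that forgets it may discard a regular part of the network.

Most guarantees for heterogeneous data concern \textit{static} networks. They rest on robust aggregation \cite{He,Wu,Gaucher} or on TV penalties \cite{BenAmeur,RSA,PLL,BRAVO}. The work of \cite{Gaucher} obtains a near-optimal breakdown point and also treats delayed messages, on a fixed graph and with a known bound on the Byzantine weight. Exact convergence is obtained in \cite{Zhang} for identically distributed regular data. With heterogeneous data, some error is unavoidable even in the presence of a server \cite{KHJ}.

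For \textit{time-varying} networks, the closest result is Theorem 6 of Peng, Li and Ling \cite{PLL}. It assumes that every edge has a limiting frequency and that the edges of positive frequency connect the regular agents. Its error bound charges for regular neighbors as well as Byzantine ones. The recent work of \cite{Hu} adds proximal steps and gradient sketching to the penalty approach, and reaches a neighborhood of the optimum when the graphs are independent and identically distributed.

Weaker connectivity assumptions are known to suffice for other tasks. Without attackers, consensus over undirected edges only requires that the edges appearing infinitely often form a connected graph \cite{Moreau}. With attackers, there are results on resilient consensus over jointly robust graphs (see \cite{Liao}) and on reliable communication in dynamic networks \cite{Maurer,Bonomi}. They assume a known bound on the number of faults, and do not address the distance to the minimizer of the regular costs.

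This paper determines the order of the optimal error when the edges have no prescribed frequencies. Our method runs many trials of a TV penalized update, lets the agents object to trials, and trusts the trial whose last objection is oldest (Section \ref{sec:2}). The main result, Theorem \ref{thm:main}, bounds the error of every regular agent by $O(\min\{1,b/h\}G/\mu)$. To our knowledge, no such guarantee was known under this connectivity assumption. In the setting of \cite{PLL}, the same error is approached faster than any power of $1/k$. We also sharpen the analysis of the original method of \cite{PLL}, and prove a lower bound that is specific to time-varying networks (Section \ref{sec:3}). The new method is meant to establish what is attainable. It needs neighbor identities, and its cost per step grows polynomially with time.

\section{Problem Statement and Algorithm Development}
\label{sec:2}

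The $n$ agents are divided into a set $\cR$ of $r\ge2$ regular agents and an unknown set $\cB$ of Byzantine agents. The goal is to find
\begin{equation}
x^*=\arg\min_{x\in\R^p}\sum_{i\in\cR}f_i(x),\qquad f_i(x):=\E[F(x,\xi_i)],
\end{equation}
where any regularizer is included in $F$. Each $f_i$ is $\mu$-strongly convex; see Section \ref{sec:3}. We write $\|\cdot\|$ for the Euclidean norm and $g_i:=\nabla f_i(x^*)$, so that $\sum_{i\in\cR}g_i=0$.

At time $k=0,1,\ldots$, regular agent $i$ draws one sample $\xi_i^k$, independently of the past, and may evaluate $\nabla F(\cdot,\xi_i^k)$ at several points. It exchanges messages along an undirected edge set $\mathcal E^k$, in which it has regular neighbors $\cR_i^k$ and Byzantine neighbors $\cB_i^k$. We say that it \textit{meets} these agents. It knows $k$ and the identities of the agents it meets, but not the future edges. We call $(\mathcal E^k)$ the \textit{schedule}. Byzantine messages may depend on everything up to the current time, and may differ between recipients. An edge is \textit{regular} if both its ends are. Put
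\[
\cR_i:=\bigcup_k\cR_i^k,\qquad \cB_i:=\bigcup_k\cB_i^k,\qquad b:=\max_{i\in\cR}|\cB_i|.
\]
The \textit{edge expansion} of a graph on $\cR$ is $\min_{0<|S|\le r/2}|\partial S|/|S|$, where $\partial S$ is the set of edges leaving $S$.

\subsection{Positive-Frequency Network Case}

Let $\zeta_e^k=1$ if $e\in\mathcal E^k$, and $\zeta_e^k=0$ otherwise. Almost every schedule in the model of \cite{PLL} satisfies the following.

\begin{assumption}\label{as:freq}
\textbf{(Positive Frequencies)} (i) The schedule is fixed in advance, and $\bar a_e:=\lim_{K\to\infty}\frac1K\sum_{k<K}\zeta_e^k$ exists for every $e$. (ii) The average network, formed by the regular edges with $\bar a_e>0$, is connected.
\end{assumption}

With the element-wise sign function and $\mathrm{sign}(0)=0$, the method of \cite{PLL} is
\begin{equation}\label{eq:pll}
x_i^{k+1}=x_i^k-\alpha^k\Big(\nabla F(x_i^k,\xi_i^k)+\lambda\sum_{j\in\cR_i^k}\mathrm{sign}(x_i^k-x_j^k)+\lambda\sum_{j\in\cB_i^k}\mathrm{sign}(x_i^k-z_{ji}^k)\Big),
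\end{equation}
where the $z_{ji}^k$ are arbitrary. It is derived from the penalized problem
\begin{equation}\label{eq:pen}
x^\lambda=\arg\min_{[x_i]}\ \sum_{i\in\cR}f_i(x_i)+\lambda\sum_{e=(i,j)\text{ regular}}\bar a_e\|x_i-x_j\|_1 .
\end{equation}

\subsection{Recurrent Network Case}

Now let the schedule be chosen by an adversary who sees everything up to the current time.

\begin{assumption}\label{as:rec}
\textbf{(Recurrent Connectivity)} The regular edges that appear infinitely often form a graph on $\cR$ with edge expansion at least $h>0$.
\end{assumption}

Every connected graph qualifies with $h=2/n$, so Assumption \ref{as:freq} implies Assumption \ref{as:rec} for some $h$. If the graph is disconnected, then its components eventually stop communicating altogether. No restriction is placed on the regular edges that appear finitely often.

The agents know $n$, $\mu$, $h$, and positive bounds $G\ge\max_{i\in\cR}\|g_i\|$ and $D\ge\|x^*\|$. They know neither $b$ nor the graph. The method has four parts.

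\medskip\noindent\textbf{Bounded gradients.} We use the gradient of the Lipschitz envelope of $f_i$, a classical regularization \cite{RW}:
\begin{equation}\label{eq:v}
v_i(x):=\nabla f_i(z_i(x)),\qquad z_i(x):=\arg\min_z\ f_i(z)+2G\|z-x\|.
\end{equation}
Let $u(x):=x/\|x\|$, with $u(0):=0$. The \textit{estimate} of $v_i(x)$ from $M$ samples is a median of means \cite{NY}. Form $J=\lfloor\sqrt M\rfloor$ disjoint groups of $J$ samples. In each group, start from $z^0=0$, run
\begin{equation}\label{eq:inner}
z^{l+1}=z^l-\frac{\nabla F(z^l,\xi^l)+2G\,u(z^l-x)}{\mu(l+1)},\qquad 0\le l<J,
\end{equation}
and average the $J$ vectors $\nabla F(z^l,\xi^l)$. Take the coordinate-wise median over the groups and project it onto the ball of radius $2G$ about $0$. To estimate $\arg\min f_i$, omit the term with $u$ in \eqref{eq:inner} and take the coordinate-wise median of the last iterates.

\medskip\noindent\textbf{Trials.} Put $\epsilon_m:=2^{-m}/24$ for $m\ge0$. There is one \textit{trial} for every triple of integers $(m,s,s')$ with $0\le s<s'$ and $1\le m\le s'$. It has \textit{level} $m$ and starts at time $s'$. Writing $\epsilon=\epsilon_m$, its parameters are
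\begin{equation}\label{eq:par}
\begin{gathered}
c=\lfloor\epsilon h\rfloor,\qquad \lambda=\frac{6G}{h},\qquad \Gamma=2+\frac{6n}{h},\qquad \gamma=\frac{\epsilon^2}{\mu},\qquad \delta=\frac{\gamma G}{n},\\
T=\Big\lceil\frac{4n^2\Gamma^2}{\epsilon}\Big\rceil,\qquad \alpha=\frac\gamma T,\qquad Q=\Big\lceil\frac{D^2}{\gamma^2G^2}\Big\rceil .
\end{gathered}
\end{equation}
The \textit{trial neighbors} of $i$ are the agents it met during $[s,s')$. The trial has $Q$ blocks of $T$ rounds, and a round may take many time steps. Starting from $y_{i,0}=0$, round $t\in\{0,\ldots,QT-1\}$ is
\begin{equation}\label{eq:round}
y_{i,t+1}=y_{i,t}-\alpha\Big(\hat v_{i,\ell}+\lambda\sum_{j\in\mathcal N_{i,t}}u(y_{i,t}-y_{j,t})\Big),\qquad \ell=\lfloor t/T\rfloor .
\end{equation}
Here $\hat v_{i,\ell}$ is the estimate of $v_i(y_{i,\ell T})$ from the first $\lceil\sqrt{s'}\rceil$ samples drawn after $y_{i,\ell T}$ became available. The set $\mathcal N_{i,t}$ consists of the trial neighbors whose value with index $t$ has arrived; for a Byzantine $j$, this value is arbitrary.

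The round is \textit{ready} once $\hat v_{i,\ell}$ is available and at most $c$ trial neighbors are missing, as in asynchronous agreement \cite{Dolev}. If \eqref{eq:round} would give $\|y_{i,t+1}-y_{i,\ell T}\|>3\gamma G$, the agent \textit{halts}: it executes neither this round nor any later one, but keeps sending messages. Its trajectory is \textit{complete} when it holds $y_{i,QT}$. Two trajectories \textit{agree} if both are complete and they are within distance $\delta$ at every index.

\medskip\noindent\textbf{Objections.} A trial may stall on an edge that never returns. It may also finish on too few edges and give a wrong answer. For each trial, agent $i$ therefore keeps a \textit{stamp} $A_i$, initially $s'$, and \textit{reports} $A_{ij}$ for $j\ne i$, initially $0$. To \textit{raise} a variable to $a$ is to replace it by its maximum with $a$. The rules at time $k$ are as follows.
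\begin{itemize}
\item[(R1)] For each agent $j$ met at time $k$, raise $A_{ij}$ to the stamp sent by $j$ if the trajectory sent by $j$ agrees with that of $i$. Otherwise raise $A_{ij}$ to $k$.
\item[(R2)] If the trajectory of $i$ is incomplete, raise $A_i$ to $k$. If it is complete, re-estimate each $v_i(y_{i,\ell T})$, $\ell<Q$, from all samples drawn since $y_{i,\ell T}$ became available. Raise $A_i$ to $k$ if one of these estimates differs from $\hat v_{i,\ell}$ by more than $2\epsilon G$.
\item[(R3)] Raise $A_i$ to the $(c+1)$-th largest of the reports $A_{ij}$.
\end{itemize}
Rule (R3) is a form of certified propagation \cite{Koo}. The stamps play the role of the accusation counters used in leader election \cite{Aguilera}.

\medskip\noindent\textbf{Output.} For each level $m\ge1$, agent $i$ picks a trial with the smallest stamp among those it has completed. Let $\Pi_m$ be the projection onto the ball of radius $25\epsilon_mG/\mu$ about the value $y_{i,QT}$ of this trial. Let $\Pi_0$ be the projection onto the ball of radius $25\epsilon_0G/\mu$ about the estimate of $\arg\min f_i$ from all samples so far. A projection whose center is not yet defined is the identity. With $\Pi^D$ the projection onto $\{\|x\|\le D\}$, the output is
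\begin{equation}\label{eq:out}
x_i^k=\Pi^D\,\Pi_0\,\Pi_1\cdots\Pi_k(0).
\end{equation}
The levels that tolerate more attackers are applied last. This adapts to the unknown $b$, in the spirit of Lepski's method \cite{Lepski}.

\begin{algorithm}
\caption{Byzantine-robust decentralized stochastic optimization over a recurrent network}\label{alg}
\textbf{Input:} $n$, $\mu$, $h$, $G$, $D$.
\begin{algorithmic}[1]
\For{$k=0,1,\ldots$, every regular agent $i$}
\State Output $x_i^k$ by \eqref{eq:out}, and start the trials with $s'=k$.
\State Exchange the stamps and trajectories of all started trials with the current neighbors.
\State Draw $\xi_i^k$. In each trial whose next round is ready, execute \eqref{eq:round} or halt.
\State Apply (R1), (R2) and (R3) to each trial.
\EndFor
\end{algorithmic}
\end{algorithm}

At time $k$ there are $O(k^3)$ trials, each with $O(k)$ iterates. Memory, message length and computation per step are thus polynomial in $k$, $n$ and $p$.

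\section{Performance Analysis}
\label{sec:3}

The following assumptions on the costs are those of \cite{PLL}, and hold throughout.

\begin{assumption}
\textbf{(Strong Convexity and Smoothness)} Every $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}
\textbf{(Bounded Variance)} For all $i\in\cR$ and all $x$, $\nabla F(x,\xi_i)$ has mean $\nabla f_i(x)$, and $\E\|\nabla F(x,\xi_i)-\nabla f_i(x)\|^2\le\sigma^2$.
\end{assumption}

\subsection{Performance Analysis over Positive-Frequency Network}

We first recall the bound to be improved. Let $\bar A$ be the incidence matrix of the average network with weights $\bar a_e$, and let $\tilde\sigma$ be its smallest nonzero singular value. Under Assumption \ref{as:freq}, Theorem 4 of \cite{PLL} states that every block of $x^\lambda$ equals $x^*$ if $\lambda\ge\lambda_0:=\sqrt r\max_i\|g_i\|_\infty/\tilde\sigma$. For such $\lambda$, Theorem 6 of \cite{PLL} gives
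\[
\sum_{i\in\cR}\E\|x_i^k-x^*\|^2\le O(1/k)+\overline\alpha\Delta_6,
\qquad\text{where}\qquad
\overline\alpha\Delta_6\ge\frac{\lambda^2p}{\mu^2}\sum_{i\in\cR}\big(2|\cB_i|^2+8|\cR_i|^2\big)
\]
for every admissible step size, $\mu$ being the smallest of the local strong convexity constants. Since $(r-1)\tilde\sigma^2\le\|\bar A\|_F^2\le\sum_i|\cR_i|$, the guaranteed squared error per agent is never below
\begin{equation}\label{eq:old}
8(r-1)\max_i\|g_i\|^2/\mu^2,
\end{equation}
even without attackers. Our first theorem shows that the terms $|\cR_i|^2$ come from the analysis alone.

\begin{theorem}\label{thm:pll}
Let Assumption \ref{as:freq}(i) hold, and put $\beta_i:=\sum_{j\in\cB}\bar a_{(i,j)}\le|\cB_i|$. If $\alpha^k=\overline\alpha/(k+1)$ for all large $k$, with $\overline\alpha>0$, then the stacked iterates $x^k$ of \eqref{eq:pll} satisfy
\[
\limsup_{k\to\infty}\E\|x^k-x^\lambda\|^2\le\Delta:=\frac{\lambda^2p}{\mu^2}\sum_{i\in\cR}\beta_i^2 .
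\]
\end{theorem}

Thus, under Assumption \ref{as:freq} and with $\lambda\ge\lambda_0$, the update \eqref{eq:pll} is exact whenever the Byzantine edges have frequency zero. The theorem also shows where this update fails. If the regular edges recur with frequency zero and there is no attacker, each agent converges to its own local minimizer, for every $\lambda$.

\subsection{Performance Analysis over Recurrent Network}

Call a time interval $[a,a')$ an \textit{epoch} if $a'-a\ge\sqrt a+2$ and the regular edges appearing in it form a graph on $\cR$ with edge expansion at least $h$. Different epochs may use different edges, and the agents do not know the epochs. Define
\[
\Phi(\eta):=\min\{2.1,\ 100\eta\}\,\frac G\mu .
\]

\begin{theorem}\label{thm:main}
For every $\eta>0$ there are constants $N$ and $C$, independent of the schedule and the attack, with the following property. In Algorithm \ref{alg} there is a random time $\tau$, with $\Pr(\tau>t)\le C\exp(-t^{1/4}/C)$ for all $t\ge0$, such that
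\begin{equation}\label{eq:main}
\max_{i\in\cR}\|x_i^k-x^*\|\le\Phi(\eta)
\end{equation}
whenever $b\le\eta h$ and $[\tau,k)$ contains $N$ consecutive epochs. Consequently, under Assumption \ref{as:rec}, almost surely
\begin{equation}\label{eq:limit}
\limsup_{k\to\infty}\ \max_{i\in\cR}\|x_i^k-x^*\|\le\min\Big\{2.1,\ \frac{100\,b}{h}\Big\}\frac G\mu .
\end{equation}
\end{theorem}

The bound \eqref{eq:limit} holds for every agent and every $b$. It does not involve $p$, $n$, $L$, $\sigma$, $D$ or any frequency. With $G=\max_i\|g_i\|$, its square is smaller than \eqref{eq:old} on every network, by a factor of order $r\max\{1,h^2/b^2\}$. For $b=0$ it gives exact convergence.

The proof gives $N=W^{n^2}+n+1$, where $W$ is polynomial in $n$, $1/h$, $1/\eta$ and $\mu D/G$. If the epochs all contain the same set of regular edges, as can be arranged in static or periodic networks, then $N=W+n+1$ suffices. In the setting of \cite{PLL} we obtain the following rate.

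\begin{theorem}\label{thm:rate}
Let Assumption \ref{as:freq} hold, and let the unweighted average network have edge expansion at least $h$. For every $\eta>0$ with $\eta\ge b/h$, there is a constant $C'$ such that Algorithm \ref{alg} satisfies, for all sufficiently large $k$,
\[
\E\max_{i\in\cR}\|x_i^k-x^*\|^2\le\Phi(\eta)^2+C'\exp(-k^{1/4}/C').
\]
\end{theorem}

When $b\ge1$ one may take $\eta=b/h$. How large $k$ must be depends on $N$ and on how fast the frequencies converge.

\subsection{Lower Bound}

The number $b$ counts all Byzantine agents that are ever met, including those that later leave. This cannot be avoided. Define the \textit{error} of an algorithm on an instance as $\limsup_k\E\max_{i\in\cR}\|x_i^k-x^*\|$. The outputs of Algorithm \ref{alg} are bounded, so \eqref{eq:limit} bounds its error too.

\begin{theorem}\label{thm:lower}
Let $1\le b\le h$ be integers, $n=4(h+b)$, $p=1$, $\sigma=0$, $L=\mu$ and $D\ge G/\mu$. Consider any algorithm, possibly randomized, on the instances with these parameters that satisfy Assumption \ref{as:rec}. Let $e_0$ be the supremum of its error over the instances without Byzantine agents. Let $e_1$ be the supremum over the instances in which $\max_i|\cB_i|\le b$ and regular agents meet Byzantine agents only finitely many times. Then
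\[
e_0+e_1\ge\frac bh\cdot\frac G\mu .
\]
\end{theorem}

The case $b>h$ contains the case $b=h$, so \eqref{eq:limit} is worst-case optimal up to an absolute constant. Theorem \ref{thm:lower} also separates the two network models. When the frequencies are large enough that $\lambda\ge\lambda_0$, Theorem \ref{thm:pll} shows that departed attackers leave no trace. Under recurrence alone, any algorithm that is exact without attackers can be permanently damaged by attackers that have left.

\section{Conclusion}

The optimal error of Byzantine-robust decentralized stochastic optimization over recurrent networks has order $\min\{1,b/h\}G/\mu$. It can be attained without knowing the schedule or the number of attackers. We have not optimized the constants. It remains open whether the same error can be reached with bounded memory, and whether polynomially many epochs suffice when the edge sets keep changing.

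\appendix

\section{Proof of Theorem \ref{thm:pll}}

\noindent\textbf{Proof. Step 1.} Put $e^k=x^k-x^\lambda$ and $q_k=\E\|e^k\|^2$. For a regular edge $e=(i,j)$, let $S_e(x)=\|x_i-x_j\|_1-\|x_i^\lambda-x_j^\lambda\|_1$. The optimality of $x^\lambda$ in \eqref{eq:pen} gives
\[
\sum_i\langle\nabla f_i(x_i^\lambda),e_i^k\rangle+\lambda\sum_e\bar a_eS_e(x^k)\ge0 .
\]
By convexity, the inner product of $e^k$ with the regular penalty terms in \eqref{eq:pll} is at least $\lambda\sum_e\zeta_e^kS_e(x^k)$. Its inner product with the Byzantine terms is at least $-\lambda\sum_i|\cB_i^k|\|e_i^k\|_1$. Moreover, $2\lambda\sum_i\beta_i\|e_i^k\|_1\le\mu\|e^k\|^2+\mu\Delta$. Expanding the square and using strong convexity, we get
\begin{equation}\label{eq:q}
q_{k+1}\le(1-\mu\alpha^k)q_k+\mu\alpha^k\Delta+\alpha^k\sum_\nu d_\nu^k\varphi_\nu^k+O\big((\alpha^k)^2(1+q_k)\big).
\end{equation}
Here $\nu$ ranges over the regular edges and the regular agents, with
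\[
d_e^k=\bar a_e-\zeta_e^k,\quad \varphi_e^k=2\lambda\,\E S_e(x^k),\qquad
d_i^k=|\cB_i^k|-\beta_i,\quad \varphi_i^k=2\lambda\,\E\|e_i^k\|_1 .
\]
The $d_\nu^k$ are bounded and $\varphi_\nu^k=O(\sqrt{q_k})$. Hence $q_{k+1}\le(1-\mu\alpha^k/2)q_k+O(\alpha^k)$ for large $k$, and $q_k$ is bounded. It follows that $\E\|x^{k+1}-x^k\|=O(1/k)$, so $\varphi_\nu^k=O(1)$ and $\varphi_\nu^{k+1}-\varphi_\nu^k=O(1/k)$.

\noindent\textbf{Step 2.} We use a perturbed Lyapunov function \cite{KY}. Let $Z_\nu^k=\sum_{t<k}d_\nu^t$, which is $o(k)$, and let
\[
\tilde q_k=q_k-\alpha^k\sum_\nu Z_\nu^k\varphi_\nu^k=q_k+o(1).
\]
We have
\[
\alpha^{k+1}Z_\nu^{k+1}\varphi_\nu^{k+1}-\alpha^kZ_\nu^k\varphi_\nu^k
=\alpha^kd_\nu^k\varphi_\nu^k+Z_\nu^{k+1}\big(\alpha^{k+1}\varphi_\nu^{k+1}-\alpha^k\varphi_\nu^k\big)
=\alpha^kd_\nu^k\varphi_\nu^k+o(1/k).
\]
Thus \eqref{eq:q} becomes $\tilde q_{k+1}-\Delta\le(1-\mu\alpha^k)(\tilde q_k-\Delta)+o(\alpha^k)$. Since $\sum_k\alpha^k=\infty$, we conclude that $\limsup_k q_k=\limsup_k\tilde q_k\le\Delta$. \qed

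\section{Proof of Theorem \ref{thm:main}}

We show that a trial on a suitable graph finishes (Step 2), and that any trial that survives the objections is accurate (Step 3). The second fact must hold even when some agents never finish the trial and their objections never arrive.

\medskip\noindent\textbf{Step 1. Preliminaries.} Let $\psi(d):=d\min\{\mu d,G/2\}$. This function is $G$-Lipschitz on $[0,\infty)$.

\begin{lemma}\label{lem:v}
For all $x$, we have $\|v_i(x)\|\le2G$ and $\langle v_i(x)-g_i,x-x^*\rangle\ge\psi(\|x-x^*\|)$.
\end{lemma}
\begin{proof}
Write $z=z_i(x)$ and $v=v_i(x)$. Optimality in \eqref{eq:v} gives $\|v\|\le2G$ and $\langle v,x-z\rangle=2G\|x-z\|$. Put $d=\|x-x^*\|$, $a=\|z-x^*\|$ and $d'=\min\{d,G/(2\mu)\}$. Splitting $x-x^*$ at $z$, we obtain
\[
\langle v-g_i,x-x^*\rangle\ge\mu a^2+G\|x-z\|\ge(2\mu d'a-\mu d'^2)+2\mu d'(d-a)\ge\mu d'd=\psi(d).\qedhere
\]
\end{proof}

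\begin{lemma}\label{lem:est}
For each $\omega>0$ there is $C_\omega$, independent of $x$, such that the estimate of $v_i(x)$ from $M$ fresh samples has error above $\omega$ with probability at most $C_\omega e^{-\sqrt M/8}$. The same holds for the estimate of $\arg\min f_i$.
\end{lemma}
\begin{proof}
Let $z=z_i(x)$. Strong convexity gives $\|z-x^*\|\le\|v_i(x)-g_i\|/\mu$, so $\|z\|\le D+3G/\mu$. With $a_l=1/(\mu(l+1))$, the iterates \eqref{eq:inner} satisfy
\[
\E\|z^{l+1}-z\|^2\le(1-2\mu a_l+2L^2a_l^2)\,\E\|z^l-z\|^2+a_l^2(32G^2+\sigma^2).
\]
Hence $\E\|z^l-z\|^2\to0$, uniformly in $x$. The expected error of one group is at most $\sigma/\sqrt J+(L/J)\sum_{l<J}\E\|z^l-z\|$, which also tends to $0$ uniformly.

For large $J$, each group is therefore within $\omega/\sqrt p$ of $v_i(x)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the groups are this close, except with probability $e^{-J/8}$. The median is then within $\omega$, and the projection does not increase the error. Small $J$ is absorbed in $C_\omega$. For $z=\arg\min f_i$, the same recursion holds and the same argument applies to the last iterates.
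\end{proof}

We also need the standard Poincar\'e inequality for cuts (cf.\ \cite{LLR}). If a graph $H$ on $\cR$ has edge expansion at least $h$, and $\bar y$ is the mean of $y_i\in\R^p$ over $\cR$, then
\begin{equation}\label{eq:poin}
\sum_i\|y_i-\bar y\|\le\frac2r\sum_{i<j}\|y_i-y_j\|\le\frac2h\sum_{(i,j)\in H}\|y_i-y_j\| .
\end{equation}
The first inequality is the triangle inequality. For scalars, the second follows by integrating $|S|(r-|S|)\le r|\partial S|/h$ over the level sets $S=\{i:y_i>a\}$. For vectors, apply the scalar case to $\langle y_i,w\rangle$ and average over a standard Gaussian vector $w$.

\medskip\noindent\textbf{Step 2. A trial on a suitable graph finishes.} In Steps 2 and 3, fix a trial with $b\le c$. By \eqref{eq:par},
\begin{equation}\label{eq:facts}
\epsilon\le\frac1{48},\qquad 2c\lambda\le12\epsilon G\le\frac G4,\qquad \frac{\lambda n}{T}\le\epsilon G,\qquad 4\alpha n\Gamma^2G\le\delta\le\frac{\gamma G}2 .
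\end{equation}

\begin{lemma}\label{lem:complete}
Let $I_0=[s,s'),I_1,\ldots,I_{QT}$ be consecutive epochs with the same set $H$ of regular edges. By the end of $I_{QT}$, all regular trajectories are complete and agree pairwise.
\end{lemma}
\begin{proof}
Let $e_t$ stack the deviations of the regular $y_{i,t}$ from their mean. We prove by induction on $t$ that every regular agent holds $y_{i,t}$ by the end of $I_t$, that $\|e_t\|\le2\alpha n\Gamma^2G$, and that the mean has moved by at most $\frac94\alpha G$ in each earlier round. This is clear for $t=0$.

During $I_{t+1}$, each regular agent meets all its regular trial neighbors and draws at least $\lceil\sqrt{s'}\rceil$ samples. Its round $t$ is therefore ready by the end of $I_{t+1}$. Let $y_{i,t+1}$ denote the value proposed by \eqref{eq:round}. The bracket in \eqref{eq:round} has norm at most $\Gamma G$ and equals
\[
\lambda\sum_{j:(i,j)\in H}u(y_{i,t}-y_{j,t})+w_i,\qquad \|w_i\|\le2G+(b+c)\lambda\le\tfrac94G .
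\]
The first terms sum to zero over $\cR$, so the mean moves by at most $\frac94\alpha G$. Their inner product with $e_t$ is $\lambda\sum_{(i,j)\in H}\|y_{i,t}-y_{j,t}\|$, which is at least $3G\sum_i\|e_{i,t}\|$ by \eqref{eq:poin}. Therefore
\[
\|e_{t+1}\|^2\le\|e_t\|^2-\alpha G\|e_t\|+\alpha^2n\Gamma^2G^2 .
\]
If $\|e_t\|\ge\alpha n\Gamma^2G$, the norm does not increase. Otherwise $\|e_{t+1}\|\le\|e_t\|+\alpha\sqrt n\,\Gamma G\le2\alpha n\Gamma^2G$.

By \eqref{eq:facts}, every deviation is thus at most $\delta/2$. Hence $\|y_{i,t+1}-y_{i,\ell T}\|\le\frac94\gamma G+\delta\le3\gamma G$, and no agent halts in round $t$. This completes the induction, and agreement follows from the same bound on the deviations.
\end{proof}

\noindent\textbf{Step 3. A surviving trial is accurate.} The graph $H'$ in the next lemma need not be related to the graph on which the trial ran.

\begin{lemma}\label{lem:sound}
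Consider the trial at any fixed time. Let $H'$ be a graph on $\cR$ with edge expansion at least $h$. Let $\cK\subseteq\cR$ be such that, for every $j\in\cK$:
\begin{itemize}
\item[(a)] the trajectory of $j$ is complete, and $\|\hat v_{j,\ell}-v_j(y_{j,\ell T})\|\le3\epsilon G$ for all $\ell<Q$;
\item[(b)] all but at most $c$ of the $H'$-neighbors of $j$ lie in $\cK$ and agree with $j$.
\end{itemize}
Then $\|y_{i,QT}-x^*\|\le25\epsilon G/\mu$ for every $i\in\cK$.
\end{lemma}
\begin{proof}
\textit{A large cluster.} Keep the edges of $H'$ that join agreeing members of $\cK$, and let $\cC$ be the component of $i$. By (b), the boundary of $\cC$ in $H'$ satisfies $|\partial\cC|\le c|\cC|\le\epsilon h|\cC|$. Expansion forces $|\cC|>r/2$. Applying expansion to the complement then gives
\begin{equation}\label{eq:size}
|\cR\setminus\cC|\le\epsilon|\cC| .
\end{equation}
Any two trajectories in $\cC$ are within $n\delta=\gamma G$ at every index.

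\textit{The net penalty on the cluster.} Fix a block $\ell$. For every regular $j$, whether or not it has finished, define
\[
P_j=\alpha\lambda\sum_t\sum_{j'\in\mathcal N_{j,t}}u(y_{j,t}-y_{j',t}),
\]
where $t$ ranges over the rounds of the block that $j$ has executed. By the halting rule, $j$ has moved by at most $3\gamma G$ in these rounds. The gradient terms contribute at most $2\gamma G$. Hence $\|P_j\|\le5\gamma G$.

In $\sum_{j\in\cR}P_j$, the term $(j,j',t)$ cancels against $(j',j,t)$ unless one of the following holds.
\begin{itemize}
\item The agent $j'$ is Byzantine. There are at most $rbT$ such terms.
\item The agent $j'$ is regular and executed round $t$ without $j$. Being trial neighbors is a symmetric relation, so there are at most $rcT$ such terms.
\item The agent $j'$ is regular and holds $y_{j',t}$, but has not executed round $t$. This determines $t$ from $j'$, so there are at most $rn$ such terms.
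\end{itemize}
By \eqref{eq:facts}, $\|\sum_{j\in\cR}P_j\|\le\alpha\lambda r(2cT+n)\le13\epsilon\gamma Gr$. With \eqref{eq:size}, this yields
\begin{equation}\label{eq:net}
\Big\|\sum_{j\in\cC}P_j\Big\|\le\big(13(1+\epsilon)+5\big)\epsilon\gamma G|\cC|\le19\epsilon\gamma G|\cC| .
\end{equation}

\textit{Descent.} Let $\bar y_\ell$ be the mean of $y_{j,\ell T}$ over $\cC$, and put $d_\ell=\|\bar y_\ell-x^*\|$. Since $\sum_{\cR}g_j=0$, \eqref{eq:size} gives $\|\sum_{\cC}g_j\|\le\epsilon G|\cC|$. Combining this with (a) and \eqref{eq:net}, we get
\[
\bar y_{\ell+1}=\bar y_\ell-\gamma\Big(\frac1{|\cC|}\sum_{j\in\cC}\big(v_j(y_{j,\ell T})-g_j\big)+w_\ell\Big),\qquad\|w_\ell\|\le23\epsilon G .
\]
By Lemma \ref{lem:v} and $\|y_{j,\ell T}-\bar y_\ell\|\le\gamma G$,
\[
\langle v_j(y_{j,\ell T})-g_j,\bar y_\ell-x^*\rangle\ge\psi(\|y_{j,\ell T}-x^*\|)-3\gamma G^2\ge\psi(d_\ell)-4\gamma G^2 .
\]
The halting rule gives $\|\bar y_{\ell+1}-\bar y_\ell\|\le3\gamma G$. Therefore
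\[
d_{\ell+1}^2\le d_\ell^2-2\gamma\big(\psi(d_\ell)-23\epsilon Gd_\ell\big)+17\gamma^2G^2 .
\]
Put $\rho=\epsilon G/\mu$, so that $\gamma G=\epsilon\rho$. If $d_\ell\ge24\rho$, then $\psi(d_\ell)\ge24\epsilon Gd_\ell$ because $\epsilon\le1/48$, and so $d_{\ell+1}^2\le d_\ell^2-31\gamma^2G^2$. If $d_\ell<24\rho$, then $d_{\ell+1}\le24\rho+3\gamma G$.

Since $d_0^2\le D^2\le Q\gamma^2G^2$, the second case occurs for some $\ell<Q$. From then on, $d_\ell\le24\rho+3\gamma G$. Finally, $\|y_{i,QT}-x^*\|\le d_Q+\gamma G\le(24+4\epsilon)\rho\le25\rho$.
\end{proof}

\noindent\textbf{Step 4. The random time.} Let $m\ge0$ be the largest integer with $\epsilon_m\ge\eta$, or $m=0$ if there is none. Then $50\epsilon_mG/\mu\le\Phi(\eta)$. If $b\le\eta h$, then $b\le c$ at each of the levels $1,\ldots,m$.

Call an estimate in a trial of level $l\in\{1,\ldots,m\}$ \textit{accurate} if its error is at most $\epsilon_lG$. Call an estimate of $\arg\min f_i$ accurate if its error is at most $G/(24\mu)$. Let $M_0\ge1$ be the least integer such that all these estimates, at all regular agents, are accurate whenever they use at least $M_0$ samples.

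An estimate from $M$ samples occurs only in trials with $s'\le M^2$. There are thus $O(M^4)$ choices of agent, trial and block for it. Each query point is fixed at a stopping time, and the samples that follow are fresh. Lemma \ref{lem:est} and a union bound give
\[
\Pr(M_0>M)\le\sum_{M'\ge M}O(M'^4)\,e^{-\sqrt{M'}/8}=O\big(e^{-\sqrt M/16}\big),
\]
with constants independent of the schedule and the attack. Hence $\tau:=\max\{M_0^2,m\}$ has the stated tail. The rest of the proof is deterministic.

\medskip\noindent\textbf{Step 5. Some trial has bounded stamps.} Let $W=QT+1$ with the parameters of level $m$, or $W=1$ if $m=0$. Let $N=W^{n^2}+n+1$, and consider $N$ consecutive epochs in $[\tau,k)$. Note that a union of consecutive epochs is an epoch.

Split the first $W^{n^2}$ epochs into $W$ consecutive parts with equally many epochs. If one part contains fewer distinct regular edges than the whole, pass to that part and repeat. There are fewer than $n^2$ regular edges, so this happens fewer than $n^2$ times. We obtain $W$ consecutive epochs with the same regular edge set. If the given epochs already share their regular edge set, the first $W$ of them will do.

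Let $[s,s')$ be the first of these $W$ epochs, and let $k_0<k_1<\cdots<k_{n+1}\le k$ be the endpoints of the last $n+1$ given epochs. Fix $l\in\{1,\ldots,m\}$. The product $QT$ increases with the level, so Lemma \ref{lem:complete} applies to the trial $(l,s,s')$. Before time $k_0$, all its regular trajectories are complete and agree. Its estimates use at least $\sqrt{s'}\ge M_0$ samples and are accurate, so (R2) raises no stamp from time $k_0$ on.

By induction on time, the stamps of regular agents in this trial, and their reports about regular agents, never exceed $k_0$. Indeed, (R1) and (R2) preserve this property. So does (R3), because only the reports about at most $b\le c$ Byzantine agents can exceed $k_0$.

\medskip\noindent\textbf{Step 6. The selected trial is accurate.} By Step 5, the trial that a regular agent $i$ selects at level $l$ and time $k$ has $A_i\le k_0$. In particular, it started by time $k_0$. For this trial and $1\le a\le n+1$, let $\cK_a$ be the set of regular agents whose stamp is at most $k_0$ at the start of time $k_a$. These $n+1$ sets are nested and contain $i$. Hence $\cK_a=\cK_{a+1}=:\cK$ for some $a\ge1$. We verify the hypotheses of Lemma \ref{lem:sound} at time $k$, with $H'$ the graph of the regular edges in the epoch $[k_a,k_{a+1})$.

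Let $j\in\cK$. Rule (R2) did not raise its stamp at time $k_0+1$, so its trajectory was complete by then. Nor did (R2) raise the stamp at time $k_2-1$. The re-estimates at that time used at least $k_2-k_0-2\ge k_2-k_1\ge\sqrt{k_1}\ge M_0$ samples, and so were accurate. This proves (a).

Suppose that during $[k_a,k_{a+1})$ agent $j$ meets a regular agent $j'$ that lies outside $\cK=\cK_a$, or whose final trajectory does not agree with its own. In either case (R1) raises $A_{jj'}$ above $k_0$. If there were $c+1$ such agents, (R3) would raise $A_j$ above $k_0$, contradicting $j\in\cK_{a+1}$. This proves (b). By Lemma \ref{lem:sound}, the ball defining $\Pi_l$ at agent $i$ contains $x^*$.

\medskip\noindent\textbf{Step 7. The output.} We have $\|\arg\min f_i-x^*\|\le G/\mu$ and $k\ge M_0$, so the ball defining $\Pi_0$ also contains $x^*$. In \eqref{eq:out}, the point produced by $\Pi_m$ lies in a ball of radius $25\epsilon_mG/\mu$ that contains $x^*$. It is therefore within $50\epsilon_mG/\mu\le\Phi(\eta)$ of $x^*$. The remaining projections are onto convex sets containing $x^*$, and do not increase this distance. This proves \eqref{eq:main}.

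Under Assumption \ref{as:rec}, every time is the start of an epoch, so $[\tau,k)$ contains $N$ consecutive epochs for all large $k$. Almost surely $\tau$ is finite for every rational $\eta>0$. Letting $\eta$ decrease to $b/h$ gives \eqref{eq:limit}. \qed

\section{Proof of Theorem \ref{thm:rate}}

\noindent\textbf{Proof.} Split $[\lceil k/2\rceil,k)$ into $N$ intervals whose lengths differ by at most one. An edge $e$ appears $\bar a_ek/(2N)+o(k)$ times in each of them. For large $k$, each interval therefore contains all edges of the average network and has length at least $\sqrt k+2$, so it is an epoch. On the event $\tau\le k/2$, the bound \eqref{eq:main} applies. On its complement, $\|x_i^k-x^*\|\le2D$. The tail bound on $\tau$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}

\noindent\textbf{Proof.} We combine indistinguishable instances, as in \cite{KHJ}, with a diagonal argument of the kind used for learning in the limit \cite{Gold}.

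\noindent\textbf{Step 1.} Take a clique $\cK$ of $4h$ agents, including agent $1$, and a clique $\cP$ of $4b$ agents. The clique edges are always present. Join the cliques by four disjoint copies of the complete bipartite graph $K_{h,b}$, and call these edges \textit{bridges}. Each member of $\cK$ has $b$ bridges, and each member of $\cP$ has $h$.

The clique $\cK$ has edge expansion $2h$. The whole graph has edge expansion at least $h$. To see this, take any cut and let $S$ be a side with $a:=|S\cap\cK|\le2h$. With $a'=|S\cap\cP|$,
\[
|\partial S|\ge a(4h-a)+(a'h-ab)\ge h(a+a')=h|S| .
\]

Give the agents in $\cK$ the cost $\mu x^2/2$, and those in $\cP$ the cost $\mu(x-\theta)^2/2$ with $\theta=(h+b)G/(\mu h)$. If all agents are regular, the optimum is $\theta b/(h+b)=bG/(\mu h)$. The local gradients there have magnitudes $bG/h$ and $G$, so the instance is admissible provided the bridges recur. If instead the agents in $\cP$ are Byzantine, the optimum is $0$, and the instance is admissible for every schedule of the bridges. In this case let them run the algorithm faithfully with the costs above.

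\noindent\textbf{Step 2.} We may assume $e_1<\infty$. We choose times $k_1<k_2<\cdots$ at which all bridges are present, starting with $k_1=0$. Given $k_1,\ldots,k_j$, consider the instance in which $\cP$ is Byzantine and the bridges appear only at these times. By the definition of $e_1$, there is a time $t_j>k_j$ with $\E|x_1^{t_j}|\le e_1+1/j$. Put $k_{j+1}=t_j+1$.

Now let all agents be regular, and let the bridges appear at all the times $k_j$. Assumption \ref{as:rec} holds. Up to time $t_j$, the execution has the same law as in the $j$-th instance above. Hence
\[
e_0\ge\limsup_{j\to\infty}\E\Big|x_1^{t_j}-\frac{bG}{\mu h}\Big|\ge\frac{bG}{\mu h}-e_1 ,
\]
which proves the theorem. \qed

\end{document}
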